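\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\p}{{+}}
\newcommand{\m}{{-}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Exact one-sided concentration and a four-crossing theorem\\ for P\'olya frequency densities of finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ have mean $0$, variance $1$, and a P\'olya frequency density of order $k\ge2$; order $2$ means log-concavity. The bound $P(0<X<\de)\ge e^{-1}(1-e^{-\de})$, conjectured by Pinelis for $k=2$, is shown to hold for all such $X$ and all $\de>0$ if and only if $k\ge5$. For every $k$, the least value of the density at the mean is found, and the exact bounds on the distribution function are reduced to explicit one-parameter families. The main tool is a comparison theorem, by which a P\'olya frequency density of order $k$ crosses an exponentially tilted arch of $\cos^\al$, $0\le\al\le k-2$, at most four times.
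\end{abstract}

\noindent\emph{Keywords:} log-concave distributions; P\'olya frequency functions; probability inequalities; sign changes.

\noindent\emph{MSC:} 60E15, 26D15, 15B48, 26A51.

\section{Summary and discussion}

A probability density function (p.d.f.) $f$ on $\R$ is a \emph{P\'olya frequency density of order $k$}, or $PF_k$, if
\[
\det\big[f(x_i-y_j)\big]_{i,j=1}^n\ge0
\quad\text{whenever } n\le k,\ x_1<\dots<x_n,\ y_1<\dots<y_n .
\]
For $k\in\{2,3,\dots,\infty\}$, write $X\in L_k$ if the random variable (r.v.) $X$ has a $PF_k$ p.d.f.\ $f_X$, mean $0$, and variance $1$. Equally distributed r.v.'s are identified. Throughout, $Y,Y_1,Y_2,\dots$ are independent standard exponential r.v.'s. By Schoenberg \cite{S51}, the first class in the chain
\[
L_2\supset L_3\supset\dots\supset L_\infty
\]
consists of all standardized log-concave r.v.'s, and the last one is the closure of the set of standardized linear combinations of the $Y_i$'s.

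Pinelis \cite{P1} proved that $P(0<X<\de)\ge\de/(72(1+4.19\,\de))$ for $X\in L_2$, and he conjectured that this probability is minimized by $X=Y-1$. Our first theorem locates the place in the chain where the conjecture becomes true.

\begin{theorem}\label{th:conc}
For all $X\in L_5$ and all real $\de>0$,
\begin{equation}\label{eq:conc}
P(0<X<\de)\ge e^{-1}(1-e^{-\de}),
\end{equation}
with equality only for $X=Y-1$. For some $X\in L_4$, inequality \eqref{eq:conc} fails for all small enough $\de>0$.
\end{theorem}

The threshold $5$ comes from the density at the mean.

\begin{theorem}\label{th:dens}
One has
\[
\min_{X\in L_k}f_X(0)=
\begin{cases}
1/\sqrt{12}=0.2886\ldots&\text{if }k=2,\\[2pt]
\sqrt{\pi^2-8}\,/4=0.3418\ldots&\text{if }k=3,\\[2pt]
\sqrt{1/3-2/\pi^2}=0.3615\ldots&\text{if }k=4,\\[2pt]
1/e=0.3678\ldots&\text{if }5\le k\le\infty.
\end{cases}
\]
For $k=3,4$, the only minimizer is obtained by rescaling the p.d.f.\ proportional to $\cos^{k-2}x$ on $(-\frac\pi2,\frac\pi2)$. For $k\ge5$, the only minimizers are $Y-1$ and $1-Y$.
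\end{theorem}

The two ends of Theorem~\ref{th:dens} were known. The case $k=2$, in which the uniform distribution is extremal, is due to Fradelizi \cite{F}, and we only quote it. The value for $k=\infty$ is due to Tang \cite[Theorem~3]{T}, who used it to bound central sections of the regular simplex from below; the minimal sections were later identified by Ambrus and G\'argy\'an \cite{AG}. Tang also pointed out that the uniform distribution rules out an extension of his inequality to $L_2$. His proof depends on the product formula for the characteristic function, which is not available for finite $k$. Theorem~\ref{th:dens} shows that determinants of size at most $5$ already force the bound $1/e$, whereas those of size at most $4$ do not.

\bigskip

Both theorems will be derived from a general comparison principle. Introduce the following r.v.'s:
\begin{itemize}
\item $C_{\al,\theta}$, with p.d.f.\ proportional to $e^{\theta x}\cos^\al x$ on $(-\frac\pi2,\frac\pi2)$, for $\al\ge0$ and $\theta\in\R$;
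\item $G_\beta$, with the gamma p.d.f.\ $x^{\beta-1}e^{-x}/\Gamma(\beta)$ on $(0,\infty)$, for $\beta\ge1$;
\item $S_t:=Y_1+\dots+Y_m+(t-m)Y_{m+1}$, where $m:=\lfloor t\rfloor$, for $t\ge1$.
\end{itemize}
Say that a function \emph{contains} a given pattern of $r$ signs if it has these strict signs on some nonempty open intervals $I_1<\dots<I_r$.

\begin{theorem}\label{th:cross}
Let $f$ be a $PF_k$ p.d.f., where $2\le k<\infty$. Let $Z$ be one of the r.v.'s
\[
C_{\al,\theta}\ \ (0\le\al\le k-2,\ \theta\in\R),\qquad
G_\beta\ \ (1\le\beta\le k-1),\qquad S_t\ \ (1\le t\le k-1),
\]
and let $g$ be a positive multiple of the p.d.f.\ of $aZ+b$, for any real $a\ne0$ and $b$. Then $f-g$ does not contain the pattern $\m\p\m\p\m$. Thus, $f-g$ changes sign at most four times, and four changes can occur only in the order $\p\m\p\m\p$.
\end{theorem}

The number of crossings does not grow with $k$, and this is what makes mean--variance problems over $L_k$ tractable. To state the result, put $Z^*:=(Z-EZ)/\sqrt{\operatorname{Var}Z}$, let $N$ be standard normal, and let
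\begin{align*}
\cE_k&:=\{C_{k-2,\theta}^*\colon\theta\in\R\}\cup\{\pm S_t^*\colon1\le t\le k-1\}\quad(k<\infty),\\
\cE_\infty&:=\{N\}\cup\{\pm S_t^*\colon t\ge1\},\\
\cD&:=\{(Y_1\cos\omega-Y_2\sin\omega)^*\colon0\le\omega\le\pi/2\}.
\end{align*}
Each of these sets is a curve joining $Y-1$ to $1-Y$. Schoenberg \cite{S55} showed that the p.d.f.\ of $C_{\al,0}$ is $PF_k$ if $\al\ge k-2$; see also \cite[Theorem~1.5]{Kh}. Since exponential tilting preserves the $PF_k$ property, we have $\cE_k\cup\cD\subset L_k$. Hence the bounds provided by the next theorem are exact.

\begin{theorem}\label{th:bounds}
Take any $k\in\{2,3,\dots,\infty\}$ and $X\in L_k$.
\begin{enumerate}[(i)]
\item For each real $x$, there is some $Z\in\cE_k\cup\cD$ with $P(X>x)=P(Z>x)$.
\item For each real $x\ge0$, there is some $Z\in\cE_k$ with $P(X>x)\le P(Z>x)$.
\item There is some $Z\in\cE_k$ such that $EZ^3=EX^3$ and $E\varphi(Z)\le E\varphi(X)$ for all $\varphi\in C^4(\R)$ of at most polynomial growth with $\varphi^{(4)}\ge0$.
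\end{enumerate}
\end{theorem}

For $k=2$, the curve $\cE_2$ consists of the truncated exponential distributions and their limits. Parts (i) and (ii) then amount to results of Pinelis \cite[Corollary~1.6 and Theorem~2.5]{P2}, obtained by the localization method of Fradelizi and Gu\'edon. See Grechuk and Zabarankin \cite{GZ} for two-sided tails of log-concave r.v.'s and for earlier references. The curve $\cD$ is also used in \cite{MRTT}. For finite $k>2$, classical results include the moment inequalities of Karlin, Proschan, and Barlow \cite{KPB} on the half-line and Weinberger's description \cite{W} of $PF_3$. The lack of a developed theory for finite orders is noted by Khare \cite{Kh}.

To prove Theorem~\ref{th:cross}, we compare the whole sequences of Hankel determinants of the derivatives of $f$ and $g$. Both sequences solve the Toda equation. The logarithm of their ratio, as a function of the point $x$ and the size of the determinant, therefore obeys a maximum principle in a rectangle. Sign changes of $f-g$ on the bottom side must then reappear on the other three sides, where they can be counted. Maximum principles for Toda systems are familiar in the theory of Higgs bundles \cite{DL}, and following nodal domains to the boundary is a classical device for elliptic equations in the plane. Passing from sign changes to moment inequalities is standard as well; see \cite{KN,ENT}.

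The minimum of $P(0<X<\de)$ over $L_3$ or $L_4$ for a fixed $\de$ is not determined here. It is natural to ask whether it is always attained on $\cE_3$ or $\cE_4$, respectively.

\section{Proof of Theorem~\ref{th:cross}}

All functions whose sign patterns we consider are continuous outside a finite set. For such functions we have the following.
\begin{itemize}
\item[(F1)] If $d_n\to d$ almost everywhere (a.e.) and $d$ contains a pattern on intervals $I_1<\dots<I_r$, then for all large $n$ the function $d_n$ contains this pattern on subintervals of $I_1,\dots,I_r$.
\end{itemize}
To see this, pick in each interval a point of convergence at which all the $d_n$'s are continuous.

For a smooth function $h$, let
\[
\tau_0(h):=1,\qquad \tau_j(h):=\det\big[(-1)^l h^{(i+l)}\big]_{i,l=0}^{j-1}\quad(j\ge1).
\]
Row and column operations give $\tau_j(ce^{\theta x}h)=c^je^{j\theta x}\tau_j(h)$. Sylvester's determinant identity gives the classical relation $\tau_{j+1}\tau_{j-1}=(\tau_j')^2-\tau_j\tau_j''$. Where $\tau_j>0$, this is the Toda equation
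\begin{equation}\label{eq:toda}
(\ln\tau_j)''=-\frac{\tau_{j+1}\tau_{j-1}}{\tau_j^2}.
\end{equation}
The functions $h(x)=\cos x$ on $(-\frac\pi2,\frac\pi2)$ and $h(x)=x$ on $(0,\infty)$ both satisfy $(\ln h)''=-h^{-2}$. So, for either of them and any $\al\ge0$, induction based on \eqref{eq:toda} yields
\begin{equation}\label{eq:model}
\tau_j(h^\al)=\gamma_j\,h^{j(\al+1-j)},\quad\gamma_j>0,\qquad\text{for }0\le j\le\lceil\al\rceil+1,
\end{equation}
where $\gamma_0=\gamma_1=1$ and $\gamma_{j+1}\gamma_{j-1}=j(\al+1-j)\gamma_j^2$.

The first lemma is the usual Gaussian smoothing; cf.\ \cite{K}.

\begin{lemma}\label{lem:smooth}
If $f$ is a $PF_k$ p.d.f.\ and $\phi$ is a centered normal p.d.f., then $\tau_j(\phi*f*\phi)>0$ on $\R$ for $j=1,\dots,k$.
\end{lemma}

\begin{proof}
We have $(\phi*f*\phi)(x-y)=\iint\phi(x-s)f(s-t)\phi(y-t)\,ds\,dt$. By the integral Cauchy--Binet formula, $\tau_j(\phi*f*\phi)(x-y)$ equals
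\[
\int_{s_1<\dots<s_j}\int_{t_1<\dots<t_j}
\det\big[\partial_x^i\phi(x-s_p)\big]\,\det\big[f(s_p-t_q)\big]\,\det\big[\partial_y^l\phi(y-t_q)\big]\,dt\,ds .
\]
The outer determinants are positive multiples of the Vandermonde determinants of the $s_p$'s and of the $t_q$'s, and so they are positive. The middle one is nonnegative. If it vanished a.e., the same formula would give $\det[\iint a_i(s)f(s-t)b_l(t)\,ds\,dt]_{i,l=1}^j=0$ for all continuous compactly supported $a_i,b_l$. Convolution with $f$ would then have finite rank on $L^2(\R)$. This is impossible, because the Fourier transform of $f$ does not vanish near $0$.
\end{proof}

Now let $n\ge2$, and let $f$ and $g$ be smooth functions on an interval $[A,B]$, with $\tau_j(f)>0$ and $\tau_j(g)>0$ there for all $j\le n$. Put
\[
v_j:=\ln\tau_j(g)-\ln\tau_j(f)\qquad(0\le j\le n),
\]
so that $v_0=0$ and $v_1=\ln(g/f)$. Define a continuous function $v$ on the rectangle $\Pi:=[A,B]\times[1,n]$ by letting $v(x,j):=v_j(x)$ and interpolating linearly in the second variable. Let $\Sigma$ be the union of the left, top, and right sides of $\Pi$.

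\begin{lemma}\label{lem:max}
In this setting, the following statements hold.
\begin{enumerate}[(i)]
\item Each point of $\Pi$ at which $v\ne0$ can be joined to $\Sigma$ by a path in $\Pi$ on which $v$ does not vanish. In particular, if $v\le0$ on $\Sigma$, then $v\le0$ on $\Pi$.
\item If $v_1$ has the signs $\p\m\p\m\p$ at points $x_1<\dots<x_5$ in $(A,B)$, then the set $\Sigma\cap\{v>0\}$ has at least three connected components.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:toda}, for $1\le j<n$,
\begin{equation}\label{eq:v}
v_j''=\frac{\tau_{j+1}(f)\tau_{j-1}(f)}{\tau_j(f)^2}\,\big(1-e^{v_{j+1}+v_{j-1}-2v_j}\big).
\end{equation}
The components of the set $\{v>0\}$ are relatively open in $\Pi$ and path connected. Suppose that one of them, $U$, misses $\Sigma$. Since $v=0$ on $\overline U\setminus U$, the maximum $M>0$ of $v$ over $\overline U$ is attained on a compact subset of $U$. Take a maximizer $(x,j)$ with the smallest second coordinate. By piecewise linearity, $j$ is an integer. Also, $A<x<B$ and $1\le j<n$. In particular, $v_j''(x)\le0$.

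If $v_{j+1}(x)>M$, then the segment from $(x,j)$ to $(x,j+1)$ lies in $U$, which contradicts the definition of $M$. So $v_{j+1}(x)\le M$. In the same way, the minimality of $j$ gives $v_{j-1}(x)<M$ if $j\ge2$. For $j=1$ this inequality holds because $v_0=0$. Now \eqref{eq:v} yields $v_j''(x)>0$, a contradiction. For the set $\{v<0\}$, interchange $f$ and $g$.

(ii) Join each point $(x_i,1)$ to a point $y_i\in\Sigma$ as in part (i). Order $\Sigma$ as an arc from $(A,1)$ to $(B,1)$. If $y_{i+1}$ preceded $y_i$, then the endpoints of the $i$th and $(i+1)$th paths would interlace on the boundary of $\Pi$. By the Jordan curve theorem, these paths would meet, although $v$ has opposite signs on them. Hence $y_1,\dots,y_5$ lie on $\Sigma$ in this order, and $v$ has the signs $\p\m\p\m\p$ at them.
\end{proof}

The next two lemmas are needed only for the r.v.'s $S_t$.

\begin{lemma}\label{lem:rates}
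Suppose that $f$ is smooth and $\tau_j(f)>0$ on $\R$ for $j\le k$. Then, for $1\le j\le k-1$, the limits
\[
\lambda_j:=-\lim_{x\to\infty}\frac{\ln\tau_j(f)(x)}{jx}\in(-\infty,\infty]
\]
exist, and $\lambda_1\le\dots\le\lambda_{k-1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:toda}, $\ln\tau_j(f)$ is concave for $j\le k-1$, so that the limits exist. Take $1\le i<j\le k-1$ with $\lambda_j<\infty$. Concavity gives $\tau_j(f)(x)\ge\tau_j(f)(0)\,e^{-j\lambda_jx}$ for $x\ge0$. For $z\ge\pi/2$, consider
\[
g(x):=c\,e^{-\lambda_jx}\cos^{j-1}(x-z),\qquad|x-z|<\pi/2 .
\]
By \eqref{eq:model}, $\tau_j(g)=c^j\gamma_je^{-j\lambda_jx}\le\tau_j(f)$ for a small $c>0$ not depending on $z$. Also, $\tau_1(g),\dots,\tau_{j-1}(g)$ tend to $0$ at $z\pm\pi/2$. Apply Lemma~\ref{lem:max}(i) with $n=j$ and with $A,B$ close to $z-\pi/2,\,z+\pi/2$. We get
\[
\tau_i(f)(z)\ge\tau_i(g)(z)=c^i\gamma_ie^{-i\lambda_jz}.
\]
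Letting $z\to\infty$, we see that $\lambda_i\le\lambda_j$.
\end{proof}

\begin{lemma}\label{lem:S}
Let $g$ be the p.d.f.\ of $S_{m+r}$, where $m\ge1$ is an integer and $0<r<1$, and let $n:=m+1$. Then $\tau_1(g),\dots,\tau_n(g)$ are positive on $(0,\infty)$, and $\ln\tau_n(g)$ is affine there. For $1\le j\le m$,
\[
\lim_{x\downarrow0}\tau_j(g)(x)=0,\qquad\lim_{x\to\infty}\frac{\ln\tau_j(g)(x)}{jx}=-1.
\]
\end{lemma}

\begin{proof}
On $(0,\infty)$ we have $g(x)=e^{-x}Q(x)+ce^{-x/r}$, where $Q$ is a polynomial of degree $m-1$ with a positive leading coefficient. Extend $g$ to $\R$ by this formula. Then $g$ has a zero of order exactly $n-1$ at $0$ and solves the equation $(D+1)^m(D+1/r)g=0$, where $D:=d/dx$. By Rolle's theorem, a nonzero solution of this equation has at most $n-1$ real zeros, counted with multiplicities.

Suppose that $\tau_j(g)(x_0)=0$ for some $x_0>0$ and $j\le n$. Then, for some nonzero polynomial $q$ of degree $<j$, the solution $q(D)g$ has a zero of order at least $j$ at $x_0$. Its order of vanishing at $0$ is exactly $n-1-\deg q\ge n-j$. So it is a nonzero solution with at least $n$ zeros, a contradiction.

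By the Taylor expansion of $g$ and \eqref{eq:model} with $h(x)=x$, the function $\tau_j(g)$ is asymptotic to a positive multiple of $x^{j(n-j)}$ as $x\downarrow0$. This gives the positivity and the first limit. Up to sign, $\tau_n(g)$ is the Wronskian of $n$ solutions, so that $\ln\tau_n(g)$ is affine by Liouville's formula. Finally, $\tau_j(g)=e^{-jx}(\tau_j(Q)+o(1))$ as $x\to\infty$. For $j\le m$, the polynomial $\tau_j(Q)$ is asymptotic to a positive multiple of $x^{j(m-j)}$, again by \eqref{eq:model}. This gives the second limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cross}]
Affine changes of variable preserve the $PF_k$ property, so we may take $a=1$ and $b=0$. For $\theta<0$, the p.d.f.\ of $|\theta|(C_{\al,\theta}+\pi/2)$ is proportional to
\begin{equation}\label{eq:limit}
e^{-y}\big(|\theta|\sin(y/|\theta|)\big)^\al,\qquad0<y<\pi|\theta|.
\end{equation}
This expression is dominated by $y^\al e^{-y}$ and tends to it as $\theta\to-\infty$. By (F1), the case of $G_\beta$ thus follows from that of $C_{\beta-1,\theta}$. Also, $S_t=G_t$ for integer $t$. Two cases remain.

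Suppose that $f-g$ contains $\m\p\m\p\m$. By Lemma~\ref{lem:smooth} and (F1), we may assume that $f$ is smooth and $\tau_j(f)>0$ on $\R$ for $j\le k$. By \eqref{eq:toda},
\begin{equation}\label{eq:concave}
\ln\tau_n(f)\text{ is concave for each }n\le k-1.
\end{equation}
The function $v_1=\ln(g/f)$ has the signs $\p\m\p\m\p$ at some points $x_1<\dots<x_5$ interior to the support of $g$. We shall choose $n$ and $[A,B]$, with $A<x_1$ and $B>x_5$, so as to contradict Lemma~\ref{lem:max}(ii).

\smallskip
\emph{Case 1: $Z=C_{\al,\theta}$.} Let $n:=\lceil\al\rceil+1\le k-1$. The exponent $j(\al+1-j)$ in \eqref{eq:model} is positive for $1\le j<n$ and nonpositive for $j=n$. Hence $\ln\tau_n(g)$ is convex, and so is $v_n$, by \eqref{eq:concave}. If $n=1$, this already contradicts the signs of $v_1$.

If $n\ge2$, then $v_1,\dots,v_{n-1}$ tend to $-\infty$ at $\pm\pi/2$. Choose $A$ and $B$ so close to $-\pi/2$ and $\pi/2$ that these functions are negative at $A$ and $B$. On each vertical side of $\Pi$, the set $\{v>0\}$ is then either empty or a segment containing the top corner. On the top side it has at most two components, by the convexity of $v_n$. So $\Sigma\cap\{v>0\}$ has at most two components, a contradiction.

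\smallskip
\emph{Case 2: $Z=S_{m+r}$ with $0<r<1$.} Here $n:=m+1\le k-1$. Replace $g$ by $e^{\varepsilon x}g$, where $\varepsilon$ is so small that the five signs of $v_1$ persist, and $1-\varepsilon\notin\{\lambda_1,\dots,\lambda_m\}$. By Lemma~\ref{lem:S} and \eqref{eq:concave}, $v_n$ is convex. For small $A>0$, the set $\{v>0\}$ on the left side of $\Pi$ is again either empty or a segment containing the top corner.

For $1\le j\le m$, we have $v_j(x)/(jx)\to\lambda_j-(1-\varepsilon)\ne0$ as $x\to\infty$. By Lemma~\ref{lem:rates}, for all large $B$ the numbers $v_1(B),\dots,v_{n-1}(B)$ are nonzero, and the negative ones precede the positive ones. Whatever the value of $v_n(B)$ is, the set $\{v>0\}$ on the right side of $\Pi$ is therefore connected or empty.

If $v_n(B)>0$ for arbitrarily large $B$, choose such a $B$. The latter set then contains the top corner, and we conclude as in Case~1. Otherwise, the convex function $v_n$ is bounded above near $\infty$, and hence nonincreasing. Then $\{v>0\}$ has at most one component on the union of the left and top sides, and at most one on the right side. This is again a contradiction.
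\end{proof}

\section{Proofs of Theorems~\ref{th:conc} and \ref{th:dens}}

We shall use three more standard facts.
\begin{itemize}
\item[(F2)] If $d$ is not $0$ a.e.\ and its longest alternating pattern has length $r+1$, then there are $c_1<\dots<c_r$ such that $d(x)\prod_i(x-c_i)$ is a.e.\ nonnegative or a.e.\ nonpositive, according to the last sign in the pattern. Consequently, if $d$ is not $0$ a.e.\ and $\int x^id(x)\,dx=0$ for $i=0,\dots,r-1$, then $d$ contains an alternating pattern of length $r+1$.
\item[(F3)] If r.v.'s in $L_2$ converge in distribution to a r.v.\ in $L_2$, then their p.d.f.'s converge a.e.\ and all their moments converge \cite[Proposition~2]{CS}.
\item[(F4)] If $X\in L_2$, then $P(X>0)\ge1/e$ and $P(X<0)\ge1/e$. This is Gr\"unbaum's inequality; see \cite[Lemma~5.4]{LV}.
\end{itemize}

\begin{lemma}\label{lem:exp}
Let $X\in L_2$, $X\ne Y-1$, and $d:=f_X-f_{Y-1}$. Then $d$ does not contain $\m\p\m\p$, and $d$ contains $\m\p\m$ with the middle interval inside $(0,\infty)$.
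\end{lemma}

\begin{proof}
On $(-\infty,-1)$ we have $d\ge0$. On $(-1,\infty)$, the sign of $d$ is that of the concave function
\begin{equation}\label{eq:ell}
\ell(x):=\ln f_X(x)+x+1\in[-\infty,\infty).
\end{equation}
This excludes $\m\p\m\p$. By (F2) with $r=3$, the function $d$ contains $\p\m\p\m$. So the set $J:=\{x>-1\colon\ell(x)>0\}$ is a nondegenerate interval, and on each side of it there is an open interval on which $d<0$. If $J$ did not meet $(0,\infty)$, concavity would give $\ell<0$ on $(0,\infty)$. Then $P(X>0)<1/e$, contrary to (F4).
\end{proof}

\begin{lemma}\label{lem:path}
Let $(Z_u)_{0\le u\le1}$ be a path in $L_2$, continuous in distribution, with $Z_0=Y-1$ and $Z_1=1-Y$. Suppose that $X\in L_2$ is not on this path and that none of the functions $d_u:=f_X-f_{Z_u}$ contains $\m\p\m\p\m$. Then $f_X(0)\ge f_{Z_u}(0)$ for all $u$ in a nonempty open subset of $[0,1]$.
\end{lemma}

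\begin{proof}
Let $T_+$ be the set of all $u$ such that $d_u$ contains $\m\p\m$ with the middle interval inside $(0,\infty)$. Define $T_-$ in the same way with $(-\infty,0)$. By (F2), each $d_u$ contains an alternating pattern of length $4$, and hence the pattern $\m\p\m$. So $T_+\cup T_-=[0,1]$. Both sets are open in $[0,1]$, by (F1) and (F3). Lemma~\ref{lem:exp}, applied to $X$ and $-X$, shows that $0\in T_+$ and $1\in T_-$. Since $[0,1]$ is connected, the open set $T_+\cap T_-$ is nonempty.

For $u$ in this set, $d_u$ contains $\m\p$ on $(-\infty,0)$ and $\p\m$ on $(0,\infty)$. Also, $d_u$ is continuous at $0$, which is interior to both supports. So $d_u(0)<0$ would produce the pattern $\m\p\m\p\m$.
\end{proof}

\begin{lemma}\label{lem:cos}
For each $\al\ge1$, the value at $0$ of the p.d.f.\ of $C_{\al,\theta}^*$ has a strict global minimum in $\theta$ at $\theta=0$.
\end{lemma}

\begin{proof}
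By symmetry, it suffices to consider $\theta>0$. Put $\nu:=\al+1\ge2$ and
\[
\Lambda(\theta):=\ln\int_{-\pi/2}^{\pi/2}e^{\theta x}\cos^\al x\,dx .
\]
The mean and variance of $C_{\al,\theta}$ are $\mu:=\Lambda'(\theta)$ and $\sigma^2:=\Lambda''(\theta)$. By Cauchy's beta integral, $e^{\Lambda(\theta)}$ is a constant multiple of $|\Gamma((\nu+1+i\theta)/2)|^{-2}$, and hence of $\prod_{j\ge0}(1+\theta^2/a_j^2)$, where $a_j:=\nu+1+2j$. Therefore
\[
\sigma^2=\sum_{j\ge0}\frac{2(a_j^2-\theta^2)}{(a_j^2+\theta^2)^2}
=\int_0^\infty\frac t{\sinh t}\,e^{-\nu t}\cos\theta t\,dt
=E\,\frac\nu{\nu^2+(\theta-W)^2}.
\]
Here $W$ is the symmetric logistic r.v.\ with characteristic function $t/\sinh t$, so that $EW^2=1/3$ and $EW^4=7/15$. Integrating in $\theta$ and using the symmetry of $W$, we get
\begin{equation}\label{eq:mu}
\mu=E\arctan\frac{\theta-W}\nu=\frac12\,E\arg\big((\nu+i\theta)^2+W^2\big)\le\arctan\frac\theta\nu .
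\end{equation}

Let $V:=\nu^2+W^2$ and $K:=1/E(1/V)$. Then $\Lambda''(0)=\nu/K$ and $\nu^2\le K\le EV=\nu^2+\frac13$. We claim that
\begin{equation}\label{eq:var}
\sigma^2>\frac\nu{K+\theta^2}.
\end{equation}
With $s:=\theta^2$, the symmetry of $W$ gives
\[
\frac{\sigma^2}\nu=E\,\frac{V+s}{(V+s)^2-4sW^2}\ge E\,\frac1{V+s}+4s\,E\,\frac{W^2}{(V+s)^3}.
\]
In the identity
\[
\frac1{V+s}-\frac1{K+s}=\frac{K(K-V)}{V(K+s)^2}-\frac{s(V-K)^2}{V(V+s)(K+s)^2},
\]
the first term on the right has mean $0$. So, with $\rho:=(K+s)/(V+s)$,
\[
\frac{(K+s)^3}s\Big(\frac{\sigma^2}\nu-\frac1{K+s}\Big)\ge4\,E(W^2\rho^3)-E\,\frac{\rho\,(V-K)^2}V .
\]
Since $\rho$ lies between $1$ and $K/V$, we have
\[
(1+W^2/4)^{-1}\le\nu^2/V\le\rho\le K/\nu^2\le13/12 .
\]
Also, $E\big((V-K)^2/V\big)=EV-K\le1/3$. Thus, the subtracted term is at most $13/36$. On the other hand, Jensen's inequality for the probability measure $3W^2\,dP$ gives
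\[
4\,E(W^2\rho^3)\ge\frac43\Big(1+\frac34\,EW^4\Big)^{-3}=\frac43\Big(\frac{20}{27}\Big)^3>\frac12>\frac{13}{36}.
\]
This proves \eqref{eq:var}.

The logarithm of the p.d.f.\ of $C_{\al,\theta}^*$ at $0$ is $R(\theta):=\frac12\ln\sigma^2+R_1(\theta)$, where $R_1(\theta):=\theta\mu-\Lambda(\theta)+\al\ln\cos\mu$. By \eqref{eq:mu} and \eqref{eq:var},
\[
R_1'(\theta)=\sigma^2(\theta-\al\tan\mu)\ge\frac{\sigma^2\theta}\nu>\frac\theta{K+\theta^2}.
\]
Using \eqref{eq:var} once more, we conclude that
\[
R(\theta)-R(0)>\frac12\ln\frac K{K+\theta^2}+\frac12\ln\frac{K+\theta^2}K=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dens}]
The case $k=2$ being known \cite{F}, let $k\ge3$ and $\al:=\min(k,5)-2$. Consider the path that runs through
\[
G_\beta^*\ \ (\beta\text{ from }1\text{ to }\al+1),\qquad
C_{\al,\theta}^*\ \ (\theta\text{ from }-\infty\text{ to }\infty),\qquad
-G_\beta^*\ \ (\beta\text{ from }\al+1\text{ to }1).
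\]
It joins $Y-1$ to $1-Y$, and it is continuous in view of \eqref{eq:limit} and the relation $C_{\al,-\theta}=-C_{\al,\theta}$.

The p.d.f.\ of $\pm G_\beta^*$ at $0$ equals $\beta^{\beta-1/2}e^{-\beta}/\Gamma(\beta)$. This is $1/e$ for $\beta=1$, and it strictly increases in $\beta$, because $\Gamma'(\beta)/\Gamma(\beta)<\ln\beta-1/(2\beta)$.

Let $\kappa_\al$ be the p.d.f.\ of $C_{\al,0}^*$ at $0$. For $\al=1,2,3$, the integrals of $\cos^\al$ over $(-\frac\pi2,\frac\pi2)$ are $2$, $\frac\pi2$, $\frac43$, and the variances of $C_{\al,0}$ are $\frac{\pi^2}4-2$, $\frac{\pi^2}{12}-\frac12$, $\frac{\pi^2}4-\frac{20}9$. Hence
\[
\kappa_1=\frac{\sqrt{\pi^2-8}}4<\kappa_2=\sqrt{\frac13-\frac2{\pi^2}}<\frac1e<\kappa_3=\frac{\sqrt{9\pi^2-80}}8=0.3713\ldots
\]
By Lemma~\ref{lem:cos}, the least value along the path of the p.d.f.\ at $0$ is $\min(\kappa_\al,1/e)$. It is attained only at $C_{\al,0}^*$ if $\al=1,2$, and only at the two ends if $\al=3$. These minimizers belong to $L_k$.

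Finally, let $X\in L_k$ be off the path. Since $f_X$ is $PF_{\al+2}$, Theorem~\ref{th:cross} shows that Lemma~\ref{lem:path} applies. The open set provided by that lemma contains points other than the one or two minimizers. So $f_X(0)>\min(\kappa_\al,1/e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conc}]
Take $X\in L_5$ with $X\ne Y-1$, and recall the concave function $\ell$ in \eqref{eq:ell}. By Theorem~\ref{th:dens}, $\ell(0)\ge0$. By Lemma~\ref{lem:exp}, $\ell$ contains $\p\m$ on $(0,\infty)$. So there is some $c>0$ such that $\ell>0$ on $(0,c)$ and $\ell<0$ on $(c,\infty)$. It follows that the function
\[
\de\mapsto P(0<X<\de)-e^{-1}(1-e^{-\de})=\int_0^\de(f_X-f_{Y-1})
\]
strictly increases from $0$ on $[0,c]$ and strictly decreases on $[c,\infty)$. Its limit at $\infty$ is $P(X>0)-1/e\ge0$, by (F4). Hence it is positive for all real $\de>0$.

For $X=C_{2,0}^*\in L_4$, the two sides of \eqref{eq:conc} are asymptotic to $\kappa_2\de$ and $\de/e$ as $\de\downarrow0$, and $\kappa_2<1/e$.
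\end{proof}

\section{Proof of Theorem~\ref{th:bounds}}

The curves $\cE_k$ and $\cD$ are continuous paths from $Y-1$ to $1-Y$. For $\cE_k$, this follows from \eqref{eq:limit} if $k<\infty$, and from the central limit theorem if $k=\infty$. Both curves are invariant under $Z\mapsto-Z$. Fix $X\in L_k$ and put
\[
d_Z:=f_X-f_Z,\qquad H_Z(y):=\int_{-\infty}^yd_Z=P(Z>y)-P(X>y).
\]

\begin{lemma}\label{lem:table}
The functions $d_Z$ and $H_Z$ do not contain the following patterns:
\[
\begin{array}{c|cccc}
&Z\in\cE_k&Z\in\cD&Z=Y-1&Z=1-Y\\ \hline
d_Z&\m\p\m\p\m&\p\m\p\m\p&\m\p\m\p&\p\m\p\m\\
H_Z&\m\p\m\p&\p\m\p\m&\m\p\m&\p\m\p
\end{array}
\]
Moreover, for $Z\in\cE_k\cup\cD$ with $Z\ne X$, the function $H_Z$ contains both $\m\p$ and $\p\m$.
\end{lemma}

\begin{proof}
Consider the row for $d_Z$. Its first entry is Theorem~\ref{th:cross}; for $Z=N$, use (F1) and (F3) as well. The last two entries follow from Lemma~\ref{lem:exp} and reflection. They imply the second entry at the two ends of $\cD$. For any other $Z\in\cD$, the function $\ln f_Z$ is affine on each of two complementary half-lines. Since $f_X$ is log-concave, $\{d_Z>0\}$ is then a union of at most two intervals.

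The function $H_Z$ vanishes at $\pm\infty$. So, if it contains an alternating pattern, then $d_Z$ contains the alternating pattern that is longer by one and starts with the same sign. This gives the row for $H_Z$. Finally, $\int H_Z(y)\,dy=\int yH_Z(y)\,dy=0$, and so the last statement follows from (F2) with $r=2$.
\end{proof}

\begin{lemma}\label{lem:sides}
Let $x\in\R$ and $H:=H_{1-Y}$.
\begin{enumerate}[(a)]
\item If $H_Z(x)<0$ for all $Z\in\cE_k$, then $H>0$ somewhere on $(x,\infty)$.
\item If $H_Z(x)<0$ for all $Z\in\cD$, then $H>0$ somewhere on $(-\infty,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $H_Z$ with $Z\in\cE_k$ contains $\m\p$. So either $H_Z>0$ somewhere on $(x,\infty)$, or $H_Z$ contains $\m\p$ on $(-\infty,x)$. Both conditions are open in $Z$. They exclude each other, since $H_Z(x)<0$ and the pattern $\m\p\m\p$ is forbidden. Hence the same condition holds along the whole path. For $Z=Y-1$, the second one would give the forbidden pattern $\m\p\m$. So the first one holds throughout, and in particular for $Z=1-Y$.

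(b) Each $H_Z$ with $Z\in\cD$ contains $\p\m$. So either $H_Z>0$ somewhere on $(-\infty,x)$, or $H_Z$ contains $\p\m$ on $(x,\infty)$. These open conditions exclude each other, since $\p\m\p\m$ is forbidden. For $Z=Y-1$, the second one would again give $\m\p\m$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounds}]
(i) Suppose that $H_Z(x)\ne0$ for all $Z$ in the connected set $\cE_k\cup\cD$. Replacing $(X,x)$ by $(-X,-x)$ if necessary, we may assume that $H_Z(x)<0$ for all these $Z$. By Lemma~\ref{lem:sides}, $H_{1-Y}$ then contains $\p\m\p$, contrary to Lemma~\ref{lem:table}.

(ii) Suppose that $x\ge0$ and $H_Z(x)<0$ for all $Z\in\cE_k$. Let $H:=H_{1-Y}$. By (F4), $H(0)=P(X\le0)-1/e\ge0$, so that $x>0$. By Lemma~\ref{lem:sides}(a), $H(z)>0$ for some $z>x$. Hence $d_{1-Y}$ contains $\m\p\m$ on $(0,\infty)$, and in fact on $(0,1)$, because $d_{1-Y}\ge0$ on $(1,\infty)$. The function $\ln(f_X/f_{1-Y})$ is concave on $(-\infty,1)$ and contains $\m\p$ on $(0,1)$. So it is negative on $(-\infty,0]$. This yields $H(0)<0$, a contradiction.

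(iii) If $X\ne Y-1$, then the longest alternating pattern of $d_{Y-1}$ is $\p\m\p\m$, by Lemma~\ref{lem:table} and (F2). So there is a monic cubic polynomial $q$ with $q\,d_{Y-1}\le0$ a.e. Integration gives $EX^3\le E(Y-1)^3=2$. By reflection, $|EX^3|\le2$ in all cases. By (F3) and the intermediate value theorem, $EZ^3=EX^3$ for some $Z\in\cE_k$.

We may assume that $Z\ne X$. The function $d_Z$ is orthogonal to all polynomials of degree at most $3$. By (F2) and Lemma~\ref{lem:table}, its longest alternating pattern is $\p\m\p\m\p$. Thus, $d_Z(y)\prod_{i=1}^4(y-c_i)\ge0$ a.e., for some $c_1<\dots<c_4$. Let now $q$ be the polynomial of degree at most $3$ that interpolates $\varphi$ at these points. For each $y$, we have $\varphi(y)-q(y)=\frac1{24}\varphi^{(4)}(\xi)\prod_{i=1}^4(y-c_i)$ for some real $\xi$. Therefore
\[
E\varphi(X)-E\varphi(Z)=\int(\varphi-q)\,d_Z\ge0.\qedhere
\]
\end{proof}

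\end{document}
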